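# Minimax Rates for Evaluating Semantic Calibration in Open-Ended Question Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic calibration compares the probability of a language model's most likely answer with the accuracy of that answer. Wang et al. (2026) estimate the resulting oracle calibration error by Sem₁-ECE and Sem₂-ECE, with a worst-case guarantee of order $n^{-1/4}$ from $n$ generations per question. Optimal rates are known for related voting metrics, but only with a fixed number of possible answers. We determine the minimax error for every number $N$ of questions, every $n$, and every bound $K\le\infty$ on the number of answers, under a condition on the top-two margin divided by the $\theta$-th power of the top-two mass. The rate is independent of $K$ if and only if $\theta\le1/4$. In that range, for margin exponent one, it is $N^{-1/2}+(n\min\{\log N,n\})^{-1/2}$, and a new estimator, **Sem₃-ECE**, attains it. For $\theta>1/4$ we identify the dependence on $K$ up to a power of $\log\log N$. For the standardized margin $\theta=1/2$ and large answer spaces the rate is again exact, and Sem₁-ECE and Sem₂-ECE are minimax optimal, including the logarithm.

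## 1 Introduction

A confidence score is useful for a language model only if it tracks how often the model is right. In open-ended question answering (QA), Wang et al. [1] take as confidence the probability of the most likely semantic answer, and denote its binned calibration error by $\mathrm{ECE}^\star$. Their main guarantee (Theorems 5.1–5.4 there) is that two plug-in estimators converge to $\mathrm{ECE}^\star$. It bounds the bias of the confidence by order $\sqrt{\log K/n}$. Under a bounded density, it bounds the error in ECE by a selection error plus a term of order $n^{-1/4}$.

For majority-vote accuracy, it has since been shown that pooling questions resolves answer probabilities more finely than any per-question decision [2, 3]. These results fix the number of possible answers, which open-ended QA does not. There the mode competes with an unknown list of answers, most of which may never be sampled.

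We give upper and lower bounds that are uniform in the size of this list. We first reduce the pointwise bias to the optimal order $1/n$, with no dependence on $K$. We then show that the minimax error for $\mathrm{ECE}^\star$ is governed by an effective number of answers, which up to a logarithm is
$$\min\{K,\ \Lambda^2,\ (n\Lambda)^{2/3}\},\qquad \Lambda=\min\{\log N,n\}.$$
The resolution of the two-answer problem is multiplied by this number to the power $(\theta-\frac14)_+$. Our bounds match up to constants for $\theta\le1/4$, and for $\theta=1/2$ when $\log N\le\min\{K,n\}^{1/2-\epsilon}$. Elsewhere a gap of a power of $\log\log N$ remains.

## 2 Related Work

Confidence based on repeated sampling builds on self-consistency [4] and semantic clustering [5]. The closest statistical results concern *voting accuracy*. Zhang and Amini [2] introduced the minimax problem with two sample sizes. Lin et al. [3] proved that, with two answers and any margin exponent $\alpha>0$, its rate is $N^{-1/2}+(n\Lambda)^{-\alpha/2}$. They extend this to $H$ listed wrong answers when $n\ge2H$, with a constant depending on $H$. For bounded $K$ our rate is theirs; our contribution is the behavior in $K$. The scale $(n\Lambda)^{-1/2}$ also arises in learning binomial mixtures [6, 7].

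Our proofs use two families of known ideas. From *functional estimation* we take polynomial estimators localized by a pilot sample and moment-matching priors [8, 9], the treatment of the localized variance in [3], and complex-analytic bounds on dual programs [10]. From *query complexity* we take the interleaving of amplification and error reduction [11], noisy search [12], Špalek's dual polynomial for OR [13], and dual block composition as used in [14]. Screening before applying a polynomial appears in the $n^{3/4}$ approximate-degree bound for surjectivity [14, 15]. Our ceiling of $n^{4/3}$ effective answers is an analogue of that exponent.

## 3 Preliminaries

**Oracle confidence and correctness.** We use the model of [1]. A question $q\sim\mathcal Q$ has $K_q<\infty$ semantic classes, with probabilities $\pi_{q,j}$ and correctness labels $Y_q(j)\in\{0,1\}$. Its mode is $z_q^\star$, and we write $c_q^\star=\max_j\pi_{q,j}$ and $a_q^\star=Y_q(z_q^\star)$. Let $\Delta_q$ and $p_q$ be the difference and the sum of the two largest probabilities, the second being $0$ if $K_q=1$.

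**Binned calibration error.** Fix $L\ge2$ equal-width bins with interior boundaries $\mathcal T$. Let $\Phi(c,a)\in\mathbb R^L$ have entry $a-c$ at the bin of $c$ and zeros elsewhere. Then
$$\mathrm{ECE}^\star=\|\mathbb E\,\Phi(c_q^\star,a_q^\star)\|_1 .$$

**Data.** We draw $N\ge3$ independent questions and $n\ge2$ independent generations for each. An estimator sees the class and the correctness of every generation, and nothing else.

**Margin classes.** For $\theta\in[0,\frac12]$ put
$$\gamma_q=\Delta_q/p_q^{\theta},\qquad g_q=\min\{\gamma_q,\ \operatorname{dist}(c_q^\star,\mathcal T)\}.$$
At $\theta=0$, $\gamma_q$ is the absolute margin. At $\theta=\frac12$, $\sqrt n\,\gamma_q$ is the standardized margin of [1]. Fix $\alpha\in(0,1]$, $M\geq1$ and $K\in\{2,3,\dots,\infty\}$. Let $\mathcal P_{\theta,K}$ consist of the populations with $K_q\le K$ and
$$\Pr(g_q\le u)\le Mu^\alpha\qquad\text{for all }u>0. \tag{1}$$
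The bounded-density assumption of [1] gives the boundary part of (1) with $\alpha=1$. The minimax risk is
$$\mathcal R=\inf_{\widehat{\mathrm{ECE}}}\ \sup_{\mathcal Q\in\mathcal P_{\theta,K}}\mathbb E\,|\widehat{\mathrm{ECE}}-\mathrm{ECE}^\star|.$$

**Effective number of answers.** Let $\Lambda=\min\{\log N,n\}$ and $\bar K=\min\{K,n\}$. Set $\omega=1$ if $\theta<\frac12$, and $\omega=\log(2\bar K)$ if $\theta=\frac12$. Define
$$k_\star=\min\{K,\ (\omega\Lambda)^2,\ (n\Lambda)^{2/3}\},\qquad r_\star=\frac{k_\star^{(\theta-1/4)_+}}{\sqrt{n\Lambda}}. \tag{2}$$
We call $r_\star$ the *resolution*. Constants $c,C$ and those hidden in $\lesssim$ depend only on $L,M,\alpha,\theta$, and on $\epsilon$ where it appears. They never depend on $N$, $n$ or $K$.

## 4 A Signed-Sampling Framework for Evaluating Calibration

### 4.1 Plug-in estimators Sem₁ and Sem₂

Split the generations of each question into a pilot block $P$ of size $\lfloor n/2\rfloor$ and an evaluation block $E$. Sem₁ reports the empirical mode of all $n$ generations and its frequency. Sem₂ selects the empirical mode $\hat z_P$ on $P$ and reports its frequency $\hat\pi_E(\hat z_P)$ on $E$. Each gives a confidence $\hat c_i$ and a correctness label $\hat a$. We write $\mathrm{Sem}_i\text{-ECE}$ for the $\ell_1$ norm of the average of $\Phi(\hat c_i,\hat a)$ over the $N$ questions.

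### 4.2 Pooled estimator Sem₃

Only an average over questions is needed, so a single question may give negative weights to some outcomes.

**Definition 4.1 (Signed simulation).** An *ideal experiment* assigns to each question a probability vector $\varrho_q$ on a fixed finite set. A *simulation* of it with *budget* $m$ and *cost* $\chi$ is a real random vector $w$, computed from $\mathrm{Poi}(m)$ generations, such that whenever $K_q\le K$,
$$\mathbb E[w\mid q]=\varrho_q,\qquad \mathbb E[\|w\|_1^2\mid q]\le e^{\chi}.$$

Let $y_1$ and $y_0$ be the maxima of $\pi_{q,j}^{1-\theta}$ over the correct and the wrong classes, with $\max\emptyset=0$. Lemma A.3 constructs ideal readings $\tilde y_0,\tilde y_1\in[0,1]$ with error $O(r_\star)$. The pair has a simulation $w$ with budget $n/4$ and cost $\Lambda/24$. Put
$$\tilde c=\max\{\tilde y_0,\tilde y_1\}^{1/(1-\theta)},\qquad \tilde a=\mathbf 1\{\tilde y_1>\tilde y_0\}.$$

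Let $u_n=3\sqrt{\log n/|P|}$. Call a question *clear* if the square roots of its two largest pilot frequencies differ by more than $2u_n$, and its largest pilot frequency is farther than $2u_n$ from $\mathcal T$. Each question receives a score $V\in\mathbb R^L$.

- If it is clear, $V$ has the single entry $Y_q(\hat z_P)-\hat\pi_E(\hat z_P)$, placed at the bin of the largest pilot frequency.
- Otherwise, compute $w$ from $E$ and set $V=\sum_{\tilde y_0,\tilde y_1}w(\tilde y_0,\tilde y_1)\,\Phi(\tilde c,\tilde a)$. If the Poisson sample size exceeds $|E|$, set $V=0$.

Then $\mathrm{Sem}_3\text{-ECE}$ is the $\ell_1$ norm of the average score.

## 5 Theoretical Analysis

Section 5.1 bounds the errors of the three estimators. Section 5.2 compares them with all possible estimators. The proofs are in Appendix A.

### 5.1 Bias and Risk Bounds

**Theorem 5.1 (Pointwise bias).** *For every $\lambda\in[1,n]$ there is a real-valued statistic $\hat c_3$ of $n$ generations such that, for every question,*
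$$\big|\mathbb E[\hat c_3\mid q]-c_q^\star\big|\le\frac{C}{\sqrt{n\lambda}},\qquad \mathbb E[\hat c_3^2\mid q]\le e^{\lambda},$$
*where $C$ is universal.*

No margin and no bound on $K_q$ are needed. At $\lambda=n$, the margin-free bound $\sqrt{\log(2K_q)/n}$ of [1] becomes $1/n$. This order is optimal. With two classes, the mean of any statistic is a polynomial of degree at most $n$, and by Bernstein's theorem on $|x|$ such a polynomial is at uniform distance at least $c/n$ from $\max\{p,1-p\}$.

**Theorem 5.2 (Risk of Sem₁ and Sem₂).** *For $i\in\{1,2\}$ and $\mathcal Q\in\mathcal P_{\theta,K}$,*
$$\mathbb E\,|\mathrm{Sem}_i\text{-ECE}-\mathrm{ECE}^\star|\lesssim N^{-1/2}+\Big(\frac{\log(2\bar K)}{n}\Big)^{\alpha/2}.$$

If $\theta=\frac12$ and $k_\star=(\omega\Lambda)^2$, the last term equals $r_\star^\alpha$. We call this the *plug-in case*.

**Theorem 5.3 (Risk of Sem₃).** *Outside the plug-in case, every $\mathcal Q\in\mathcal P_{\theta,K}$ satisfies*
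$$\mathbb E\,|\mathrm{Sem}_3\text{-ECE}-\mathrm{ECE}^\star|\lesssim N^{-1/2}+r_\star^\alpha .$$

### 5.2 Minimax Rates

**Theorem 5.4 (Minimax rate).** *There is $M_0(L)$ such that, for $M\ge M_0(L)$ and all $N,n,K$,*
$$N^{-1/2}+\Big(\frac{r_\star}{\log^2(2k_\star)}\Big)^{\alpha}\ \lesssim\ \mathcal R\ \lesssim\ N^{-1/2}+r_\star^\alpha. \tag{3}$$
*Moreover:*

*(a) If $\theta\le\frac14$, then $\mathcal R\asymp N^{-1/2}+(n\Lambda)^{-\alpha/2}$, uniformly over $2\le K\le\infty$.*

*(b) If $\theta=\frac12$ and $\Lambda\le\bar K^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,\frac12)$, then $\mathcal R\asymp N^{-1/2}+(\log(2\bar K)/n)^{\alpha/2}$.*

Unless (b) applies with $\epsilon=\frac14$, we have $\log(2k_\star)\lesssim\log(2\Lambda)$. So $\mathcal R$ is always determined within a factor of order $\log^{2\alpha}(2\log N)$.

**The threshold $\theta=1/4$.** Take $K=\infty$ and $N\ge e^n$. For $\theta\le\frac14$ the risk has order $n^{-\alpha}$, as with two answers. For $\theta>\frac14$ it is $n^{-4(1-\theta)\alpha/3}$ up to logarithms, which is polynomially larger. Hence the range of $\theta$ in (a) cannot be extended.

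**Regime structure.** For the standardized margin, the theorem gives three main regimes.

- *Many answers* ($\Lambda\le\bar K^{1/2-\epsilon}$). The resolution has order $\sqrt{\log(2\bar K)/n}$, and Sem₁ and Sem₂ are optimal up to constants. Unlike in the two-answer problem, pooling does not improve the rate. For $K=\infty$ this covers every $N\le\exp(n^{1/2-\epsilon})$.
- *Pooling* ($\Lambda\ge\sqrt{\bar K}$ and $K\le(n\Lambda)^{2/3}$). Sem₃ reaches resolution $K^{1/4}/\sqrt{n\Lambda}$, and the power of $K$ is optimal.
- *Saturation* ($\Lambda\ge\sqrt{\bar K}$ and $K\ge(n\Lambda)^{2/3}$). The resolution is $(n\Lambda)^{-1/3}$, regardless of $K$.

## 6 Conclusion

An unrestricted answer space leaves the rate of calibration evaluation unchanged when margins are measured at scale $p_q^\theta$ with $\theta\le1/4$. At larger $\theta$ it costs a power of the effective number of answers. The results concern rates: we have not optimized the constants or the running time of Sem₃, and we make no empirical claim. Removing the logarithm in (3) and treating $\alpha>1$ remain open.

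## A Proofs

We use the following form of the Chernoff bound. If $X$ is Poisson or binomial with mean $\mu$ and $y\geq0$, then
$$\Pr(\sqrt X\ge\sqrt\mu+y)\le e^{-y^2},\qquad \Pr(\sqrt X\le\sqrt\mu-y)\le e^{-y^2}. \tag{4}$$

### A.1 Reading a maximum

**Composition.** Suppose a second ideal experiment is chosen according to the outcome $o$ of a first. Simulate the pair by $w(o,o')=w_1(o)\,w_2^{(o)}(o')$, computing every $w_2^{(o)}$ on one fresh Poisson block. This is unbiased, and budgets add. By Minkowski's inequality conditional on the first block, the cost is at most the first cost plus the largest second cost. Merging outcomes does not increase $\|w\|_1$.

**Lemma A.1 (Inversion).** *Let $Q$ be an even entire function of exponential type at most $\Omega$ that maps $\mathbb R$ into $[-1,1]$. For $m>0$ there is $f:\mathbb N_0\to\mathbb R$ with*
$$\mathbb Ef(\mathrm{Poi}(mx^2))=Q(x)\ \ (x\in\mathbb R),\qquad f(0)=Q(0),\qquad |f|\le3e^{\Omega^2/(4m)}.$$

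*Proof.* Define $f$ by the entire series $e^yQ(\sqrt{y/m})=\sum_rf(r)y^r/r!$. This gives the first two claims. By Phragmén–Lindelöf, $|Q(z)|\le e^{\Omega|\operatorname{Im}z|}$. For $r\ge1$ we apply Cauchy's formula on the circle $y=re^{i\phi}$, where
$$r\cos\phi+\Omega\sqrt{r/m}\,|\sin(\phi/2)|\le r-r\sin^2(\phi/2)+\Omega^2/(4m).$$
Since $r!\,e^rr^{-r}\le e\sqrt r$,
$$|f(r)|\le e\sqrt r\,e^{\Omega^2/(4m)}\frac1{2\pi}\int_{\mathbb R}e^{-r\phi^2/\pi^2}d\phi\le3e^{\Omega^2/(4m)}.\qquad\square$$

Let $S$ be the set of correct classes, of wrong classes, or of all classes. Write $x_j=\sqrt{\pi_{q,j}}$ and $x_S=\max_{j\in S}x_j$.

**Lemma A.2 (Threshold test).** *Let $0<h\le\tau\le1$, $m>0$ and $s=h\sqrt m$. There is an ideal test that answers "high" with probability at least $0.9$ if $x_S\ge\tau+h$, and "low" with probability at least $0.9$ if $x_S\le\tau-h$. It has a simulation with budget $2m$ and cost*
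$$C\min\{\sqrt K,\tau^{-1}\}\,s^{-2}e^{-s^2/16}.$$

*Proof.* **Ideal coins.** Take a Fejér density of exponential type $C/h$ with mass at most $1/800$ outside $[-h,h]$. Convolve it with $\mathbf 1\{|x|>\tau\}$ and multiply by $1-\operatorname{sinc}^2(40x/\tau)$, where $\operatorname{sinc}x=\sin x/x$. The result $Q$ is even, has type at most $C/h$, and maps $\mathbb R$ into $[0,1]$. It satisfies $Q(x)\le Cx^2/\tau^2$ and
$$Q\le\tfrac1{400}\ \text{ on }[0,\tau-h],\qquad Q\ge1-\tfrac1{400}\ \text{ on }[\tau+h,\infty).$$

Give each class $j$ independent coins with heads probability $Q(x_j)$. Let $b_{j,i}=1$ if heads is the majority of the first $2i'-1$ coins for every $i'\le i$, and $b_{j,i}=0$ otherwise. These bits decrease in $i$, and $\mathbb Eb_{j,i}\le(4Q(x_j))^i$. If $x_j\ge\tau+h$, they all equal one with probability at least $1-\sum_{i\geq1}100^{-i}=98/99$.

The mean $\mathbb Eb_{j,i}$ is a polynomial in $Q(x_j)$ of degree at most $2i-1$, with no constant term. By Lemma A.1 it has an unbiased estimate $f_i(X_j)$ from a count $X_j\sim\mathrm{Poi}(mx_j^2)$, where
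$$f_i(0)=0,\qquad |f_i|\le3e^{Ci^2/s^2}. \tag{5}$$

**A test on a subset.** Let $S'\subseteq S$ and $\kappa\ge1$. For a large constant $C_0$, assume either

(i) $|S'|\le\kappa$, or (ii) $\kappa\ge C_0\max\{m,\tau^{-2}\}$.

Let $I$ be the least integer with $4^I\ge16\kappa$, so that $2^I\le8\sqrt\kappa$. Define
$$\mu_i=\frac1\kappa\sum_{j\in S'}b_{j,i},\qquad \Gamma_1=1,\qquad \Gamma_{i+1}=4\Gamma_i(1-\Gamma_i\mu_i),\qquad W=4^{-I}\Gamma_{I+1}.$$
This recursion is a polynomial version of the search in [11]. The polynomial $W$ has degree at most $2^{I-i}$ in $\mu_i$, and total degree below $2^I$. The sum $\sigma_i$ of the absolute coefficients of $\Gamma_i$ satisfies $8\sigma_{i+1}\le(8\sigma_i)^2$. So that sum for $W$ is at most $8^{2^I}$.

Suppose $\mu_1\le1$ and put $z_i=\Gamma_i\mu_i$. By induction $\Gamma_i\geq0$ and $0\le z_{i+1}\le4z_i(1-z_i)\le1$. Also $W=\prod_{i\le I}(1-z_i)$. Hence
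$$0\le W\le1,\qquad W\mu_I\le4^{-I},\qquad W\ge1-\sum_{i\le I}4^{i-1}\mu_i. \tag{6}$$

The event $\mu_1>1$ is impossible under (i). Under (ii), $\sum_jx_j^2=1$ gives $\sum_jQ(x_j)\le\kappa/400$. On that event $|W|\le(8\mu_1)^{2^I}\le e^{\kappa\mu_1/2}$, so
$$\mathbb E[|W|;\mu_1>1]\le e^{-\kappa/2}\,\mathbb Ee^{\kappa\mu_1}\le e^{-\kappa/2+(e-1)\kappa/400}\le0.001.$$
Thus $F=(\mathbb EW+0.001)/1.002$ always lies in $[0,1]$. The ideal test answers "low" with probability $F$.

If $x_{S'}\ge\tau+h$, then $\mu_I\ge1/\kappa$ with probability at least $98/99$. By (6), $\mathbb EW\le\frac1{16}+\frac1{99}+0.001$. If $x_{S'}\le\tau-h$, then $\mathbb E\mu_i\le100^{-i}$ under either (i) or (ii). The lower bound in (6) is negative when $\mu_1>1$, so $\mathbb EW\ge1-\frac1{96}-0.001$. In both cases the test errs with probability at most $0.08$.

**Its cost.** Expand each monomial of $W$ as a sum over tuples of classes. Since the bits decrease in $i$, each product of bits collapses to $\prod_{j\in J}b_{j,i_j}$ over distinct classes, with
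$$|J|\le2^I,\qquad \sum_{j\in J}i_j^2\le\sum_ii^22^{I-i}\le6\cdot2^I .$$
Replace this product by $\prod_{j\in J}f_{i_j}(X_j)$. Poisson counts are independent, so the result $\hat W$ is unbiased for $\mathbb EW$.

By (5), a term vanishes unless all of its classes were observed. In particular $\hat W$ is computable from the data. If $T$ classes of $S'$ were observed, then
$$|\hat W|\le\big(24\max\{1,T/\kappa\}\big)^{2^I}e^{C2^I/s^2}.$$
Under (i), $T\le\kappa$. Under (ii), $T$ is at most a $\mathrm{Poi}(m)$ variable with $m\le\kappa$, so
$$\mathbb E\max\{1,T/\kappa\}^{2^{I+1}}\le\mathbb Ee^{16T/\sqrt\kappa}\le e^{C\sqrt\kappa}.$$
With $\hat F=(\hat W+0.001)/1.002$, the vector $(\hat F,1-\hat F)$ is a simulation with budget $m$ and cost $C\sqrt\kappa\,(1+s^{-2})$.

**Screening.** Put $k=\min\{K,\tau^{-2}\}$, and draw independent counts $X_j'\sim\mathrm{Poi}(mx_j^2)$. There are three cases.

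1. If $s\ge3$, take $S'=\{j\in S:X_j'\ge m\tau^2\}$ and $\kappa=100ke^{-s^2/4}$. By (4), a class with $x_j\le\tau-h$ enters $S'$ with probability at most $e^{-s^2}$. By size-biasing, this probability is also at most
$$\frac{x_j^2}{\tau^2}\Pr(X_j'\ge m\tau^2-1)\le\frac{x_j^2}{\tau^2}e^{-(s-1)^2}.$$
So $\mathbb E|S'|\le\kappa/100$ when $x_S\le\tau-h$.
2. If $s<3$ and $m\tau^2\ge36$, take $S'=\{j\in S:X_j'\ge m\tau^2/4\}$ and $\kappa=400k$. Markov's inequality gives $\mathbb E|S'|\le\kappa/100$.
3. Otherwise take $S'=S$ and $\kappa=\min\{K,36C_0\tau^{-2}\}$. Then (i) or (ii) holds, and we run the test above.

In cases 1 and 2, answer "high" if $|S'|>\kappa$ and "low" if $S'$ is empty. These answers have cost zero. Otherwise $\kappa\ge1$ and (i) holds, and we run the test conditionally on $S'$. By (4), a class with $x_j\ge\tau+h$ misses $S'$ with probability at most $e^{-9}$. Screening therefore adds at most $0.01$ to either error. Substituting the three values of $\kappa$ gives the stated cost. $\square$

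**Lemma A.3 (Reading).** *Take any $\Lambda\in[1,n]$ in (2), outside the plug-in case, and let $y=x_S^{2-2\theta}$. There is an ideal reading $\tilde y\in[0,1]$ with*
$$\Pr(|\tilde y-y|\ge u)\lesssim(r_\star/u)^2\qquad\text{for all }u>0.$$
*It has a simulation with budget $n/8$ and cost $\Lambda/48$.*

*Proof.* Put $t=Ar_\star$ for a large constant $A\geq1$. If $t\ge1$, output $0$. Otherwise start from $[0,1]$ and shrink the interval by the factor $2/3$ until its length is at most $t$. Output its left endpoint. Number the steps backwards, so that step $i\ge1$ starts with a length $d_i\in[t(3/2)^{i-1},t(3/2)^i]$.

If the current interval is $[l,l+d_i]$, define $\tau$ and $h$ by
$$(\tau-h)^{2-2\theta}=l+d_i/3,\qquad(\tau+h)^{2-2\theta}=l+2d_i/3.$$
Run $2i-1$ independent tests from Lemma A.2 with $m_i=n/(64i^3)$. Discard the lower third if the majority is "high", and the upper third otherwise. The total budget is at most $n/8$.

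**Accuracy.** Step $i$ discards $y$ with probability at most $0.4^i\le(t/d_i)^2$. An error of at least $u>t$ requires this to happen at a step with $d_i\ge u$. Summing the geometric series gives the tail bound.

**Cost.** Consider one test of step $i$ and put $k=\tau^{-2}$. The mean value theorem gives $d_i/3\le8h\tau^{1-2\theta}$. We also have $(2\tau)^{2-2\theta}\ge2t/3$. Therefore
$$s^2\gtrsim m_id_i^2k^{1-2\theta},\qquad m_id_i^2\gtrsim nt^2,\qquad k\lesssim t^{-1/(1-\theta)}.$$
With $\beta=(2\theta-\frac12)_+$, the test has cost at most
$$\frac{C}{m_id_i^2}\cdot\min\{K,k\}^{\beta}\exp(-c\,nt^2k^{1-2\theta}).$$
We claim that the expression after the dot is $O(k_\star^\beta)$, uniformly in $A\geq1$. This is immediate if $\beta=0$ or $k_\star=K$. Two cases with $\beta>0$ remain.

- If $k_\star=(n\Lambda)^{2/3}$, then $r_\star=k_\star^{\theta-1}$, so $k\lesssim k_\star$.
- If $k_\star=\Lambda^2$ and $\theta<\frac12$, then $nt^2\ge k_\star^{2\theta-1}$. The claim follows because $v^\beta\exp(-cv^{1-2\theta})$ is bounded in $v=k/k_\star$.

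By composition, the total cost is at most
$$\frac{Ck_\star^\beta}{nt^2}\sum_{i\geq1}i^4(4/9)^i\le\frac{C'\Lambda}{A^2}.$$
This is at most $\Lambda/48$ for large $A$. $\square$

### A.2 Proof of Theorem 5.1

A Poisson variable of mean at most $n/4$ exceeds $n/2$ with probability at most $e^{-n/12}$. Suppose a simulation has such a budget and cost at most $n/24$, and we set it to zero on this event. By Cauchy–Schwarz, its mean changes in $\ell_1$ by at most
$$e^{n/48}e^{-n/24}\lesssim1/n. \tag{7}$$

Apply Lemma A.3 with $\theta=0$, $K=\infty$, $\Lambda=\lambda$ and $S$ the set of all classes. Let $\hat c_3=\sum_{\tilde y}\tilde y\,w(\tilde y)$, truncated as above. Integrating the tail bound gives $\mathbb E|\tilde y-c_q^\star|\lesssim(n\lambda)^{-1/2}$, which absorbs (7). The second-moment bound follows from $|\hat c_3|\le\|w\|_1$. $\square$

### A.3 Proof of Theorem 5.2

For independent, identically distributed scores $V$ with average $\bar V$,
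$$\mathbb E\big|\|\bar V\|_1-\mathrm{ECE}^\star\big|\le\|\mathbb EV-\mathbb E\Phi(c_q^\star,a_q^\star)\|_1+\sqrt{L\,\mathbb E\|V\|_1^2/N}. \tag{8}$$
Here $\|V\|_1\le1$, so only the bias needs a bound.

Let $X_j$ be the counts on the selection block, whose size is $n'\ge n/3$, and let $X_\star$ be the count of the mode. Put $\zeta=1+\Delta_q/p_q\le2$ and $\sigma^2=\Delta_q^2/p_q\in[g_q^2,1]$. For $j\ne z_q^\star$ we have $\pi_{q,j}\le(p_q-\Delta_q)/2$, and hence
$$\pi_{q,j}(\zeta-1)-c_q^\star(1-\zeta^{-1})\le-\sigma^2/2.$$
It follows that
$$\mathbb E\zeta^{X_j-X_\star}\le(1-\sigma^2/2)^{n'},\qquad \mathbb E[X_j\zeta^{X_j-X_\star}]\le2n'\pi_{q,j}(1-\sigma^2/2)^{n'-1}.$$
Selecting $j$ requires $X_j\ge\max\{1,X_\star\}$. Summing either bound over $j$ shows that the selected class differs from $z_q^\star$ with probability at most $4\bar Ke^{-ng_q^2/6}$.

When the mode is selected, $\hat c_i$ is its frequency on a block of size at least $n/2$. By Hoeffding's inequality,
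$$\mathbb E\big[\|\Phi(\hat c_i,\hat a)-\Phi(c_q^\star,a_q^\star)\|_1\mid q\big]\lesssim n^{-1/2}+\min\{1,\bar Ke^{-ng_q^2/6}\}.$$
Integrating with (1) gives a bias of order $(\log(2\bar K)/n)^{\alpha/2}$. $\square$

### A.4 Proof of Theorem 5.3

**The pilot.** Call the pilot *accurate* if $|\sqrt{\hat\pi_P(j)}-x_j|\le u_n$ for every $j$. At most $|P|$ classes have $\pi_{q,j}\ge1/|P|$. By (4), each of them violates this with probability at most $2n^{-9}$. A lighter class needs a count above $9\log n$, which has probability at most
$$|P|\pi_{q,j}/\lceil9\log n\rceil!\le|P|\pi_{q,j}n^{-9}.$$
So the pilot is accurate with probability at least $1-3n^{-8}$.

Suppose it is accurate. If the question is clear, the pilot identifies the mode and its bin, so $V$ has conditional mean $\Phi(c_q^\star,a_q^\star)$. If it is not clear, either the two largest $x_j$ differ by at most $4u_n$, or $\operatorname{dist}(c_q^\star,\mathcal T)\le4u_n$. Both imply $g_q\le6u_n$. Therefore
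$$\Pr(\text{not clear})\lesssim(\log n/n)^{\alpha/2}. \tag{9}$$

**Bias.** Let $\xi=\max_{i\in\{0,1\}}|\tilde y_i-y_i|$. Then $|\tilde c-c_q^\star|\le2\xi$. By concavity,
$$|y_1-y_0|\ge(1-\theta)\Delta_q(c_q^\star)^{-\theta}\ge\gamma_q/2.$$
If $4\xi<g_q$, then $\tilde a=a_q^\star$ and $\tilde c$ lies in the bin of $c_q^\star$. Lemma A.3 and (1) now give
$$\mathbb E\|\Phi(\tilde c,\tilde a)-\Phi(c_q^\star,a_q^\star)\|_1\lesssim\min\{1,r_\star\}+\mathbb E\min\{1,(r_\star/g_q)^2\}\lesssim r_\star^\alpha .$$
Given $q$, the simulation is independent of the pilot. Truncation and inaccurate pilots add $O(1/n)$, and $r_\star\ge1/n$. So the bias in (8) is $O(r_\star^\alpha)$.

**Variance.** By (9) and the cost bound,
$$\mathbb E\|V\|_1^2\lesssim1+(\log n/n)^{\alpha/2}N^{1/24}.$$
If $n^\alpha\ge N$, this is bounded. Otherwise $\log n\lesssim\log N$, and
$$(\log n/n)^{\alpha/2}N^{-23/24}\lesssim N^{-1/2}(n\log N)^{-\alpha/2}\le N^{-1}+r_\star^{2\alpha}.$$
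Substituting in (8) completes the proof. $\square$

### A.5 Two indistinguishable populations

We first build two priors for one wrong answer, and then combine $k$ such answers. For a signed measure, $\|\cdot\|$ denotes its total variation norm.

**Lemma A.4 (One competitor).** *Let $H\ge4$, $\eta\in[1/H,1/2]$ and $m>0$, and let $D\ge2\log H$ be an integer. Put*
$$R=\sqrt{\frac D{32m}},\qquad \rho=\frac{R\log H}{D},\qquad t=\rho\Big(\frac{\log(1/\eta)}{4\log H}\Big)^2 .$$
*There are probability measures $\nu_0,\nu_1$ on $[-R,R]$ with two properties.*

*(a) The measures $\nu_0$ and $\nu_1-\eta\delta_t$ are nonnegative, and each has mass at most $1/H$ outside $[-\rho,0]$.*

*(b) For every real $x$, the two mixtures $\int\mathrm{Poi}(m(x+v)^2)\,\nu_i(dv)$ differ by at most $e^{-D}$ in norm.*

*Proof.* Let $f$ be a real polynomial of degree at most $D$, with $|f|\le1$ on $[-\rho,0]$ and $|f|\le H$ on $[-R,R]$. The Bernstein–Walsh inequality states that $|f(R\cos z)|\le He^{D|\operatorname{Im}z|}$. Since $|\cos z|\ge|\operatorname{Im}z|$, we get $|f|\le H^2$ on the circle of radius $\rho$ about $0$.

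Slit the disc of radius $\rho$ along $[-\rho,0]$. The square-root map shows that the circle has harmonic measure $\frac4\pi\arctan\sqrt{t/\rho}\le2\sqrt{t/\rho}$ at $t$. As $\log|f|$ is subharmonic,
$$\log|f(t)|\le4\sqrt{t/\rho}\,\log H=\log(1/\eta).$$

By the Hahn–Banach and Riesz theorems, there are signed measures $\lambda_1$ on $[-\rho,0]$ and $\lambda_2$ on $[-R,R]$ with $\|\lambda_1\|+H\|\lambda_2\|\le1/\eta$, such that $\lambda=\lambda_1+\lambda_2$ agrees with $\delta_t$ on polynomials of degree at most $D$. Set
$$\nu_0=\eta\lambda^++(1-\eta\|\lambda^+\|)\delta_0,\qquad \nu_1=\eta\delta_t+\eta\lambda^-+(1-\eta\|\lambda^+\|)\delta_0 .$$
These are probability measures, they satisfy (a), and their first $D$ moments agree.

For (b), take $|\varphi|\le1$ and let $F(v)=\mathbb E\varphi(\mathrm{Poi}(m(x+v)^2))$. This function is entire, and summing its series absolutely gives $|F(v)|\le e^{2m(\operatorname{Im}v)^2}$. So $|F|\le e^D$ on the Bernstein ellipse of parameter $8$ around $[-R,R]$, where $|\operatorname{Im}v|\le4R$. An analytic function bounded by $B$ on that ellipse is within $\frac27B\,8^{-D}$ of a polynomial of degree $D$ on $[-R,R]$ [16, Theorem 8.2]. Hence
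$$\Big|\int F\,d(\nu_1-\nu_0)\Big|\le\tfrac47(e/8)^D\le e^{-D}.\qquad\square$$

**Lemma A.5 (Many competitors).** *There are $k_0(L)$ and $M_0(L)$ such that the following holds for $M\ge M_0$. Let $k\le n^{4/3}$ be an integer with $2k\le K$. Assume that $(k,\eta)=(1,\frac12)$ or $k_0/k\le\eta\le\frac12$. Put*
$$D_0=\max\Big\{\log(2k),\ \frac{\Lambda}{\sqrt{\eta k}},\ \frac{k\log^2(2k)}n\Big\}.$$
*Then*
$$\mathcal R\gtrsim\Big(\frac{k^{\theta-1/2}\log^2(1/\eta)}{\log(2k)\sqrt{nD_0}}\Big)^\alpha. \tag{10}$$

*Proof.* Apply Lemma A.4 with $H=4k^5$, $m=8An$ and $D=\lceil A'D_0\rceil$. Here $A=A(L)$ is large, and $A'$ is large in terms of $A$. Then $D\ge2\log H$ and $16t\le\rho\le k^{-1/2}$. Also $R\lesssim1$, because $D_0\lesssim n$. Put $t_\theta=k^{\theta-1/2}t$. The right side of (10) has order $t_\theta^\alpha$.

**An outer signed measure.** If $k=1$, let $G=0$ and $\psi=\delta_0-\delta_1$. Otherwise we use a variant of [13]. For an absolute constant $b\geq1$ chosen below, let $G=\lfloor\sqrt{\eta k/b}\rfloor$, which is at least $2$ for large $k_0$. Let $\ell_x$ be the Lagrange basis on the nodes $\{2,3\}\cup\{1,4,\dots,G^2\}$, and define a measure on $[0,1]$ by
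$$\psi=\delta_0-\sum_x\ell_x(0)\,\delta_{bx/(\eta k)}.$$
For $1\le i\le G$,
$$\prod_{j\le G,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(G!)^2}{(G-i)!\,(G+i)!}\le2.$$
The two extra nodes then give $|\ell_{i^2}(0)|\le C/i^4$. The values $\ell_2(0)$ and $\ell_3(0)$ are bounded by convergent products. We can therefore fix $b$ with $e^{-b}\sum_x|\ell_x(0)|\le\frac12$ for all $G$.

In both cases $\psi$ annihilates polynomials of degree at most $G$, has $\psi(\{0\})=1$, and satisfies
$$\int(1+u\eta k)\,|\psi|(du)\le C,\qquad \int_{u>0}(1-u\eta)^k\,|\psi|(du)\le\tfrac12, \tag{11}$$
with $C$ absolute.

**Random questions.** For $u\in[0,1]$, draw $v_1,\dots,v_k$ independently from $(1-u)\nu_0+u\nu_1$. Call a draw *high* if it comes from the component $u\eta\delta_t$. Call it *stray* if it comes from the remainder and lies outside $[-\rho,0]$. Each draw is stray with probability at most $1/H$.

Set $v_0=t/2$, and $v_j=0$ for $k<j<2k$. With independent $U_j$ uniform on $[0,t/8]$, define
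$$\xi_j=k^{-1/2}+v_j+U_j,\qquad \pi_j=\xi_j^2\Big/\sum_{i=0}^{2k-1}\xi_i^2\qquad(0\le j<2k).$$
We always have $1\le\sum_i\xi_i^2\lesssim k$. Let $\Pi_u$ be the law of $\pi$, and put $\Psi=\int\Pi_u\,\psi(du)$. This signed measure has total mass zero.

Class $0$ is the mode if no draw is high or stray. It is not the mode if some draw is high. By (11),
$$\Psi(\text{class $0$ is the mode})\ge1-k/H-\tfrac12\ge\tfrac14. \tag{12}$$

**Margins.** We claim that, for $y>0$,
$$\Pi_u(g_q\le y)\lesssim(1+u\eta k)\,y/t_\theta. \tag{13}$$
We may assume $y<1/(2L)$. First condition on all the $v_j$. The event $\gamma_q\le y$ forces two of the $|\xi_j|$ to be within $Ck^{3/2}y$ of each other. Given the other coordinates, $\operatorname{dist}(\pi_j,\mathcal T)\le y$ confines $\xi_j$ to a set of length $O(\sqrt k\,y)$. Each $U_j$ has density $8/t$, so a union bound gives conditional probability $O(k^4y/t)$. This proves (13) for $k=1$. For $k>1$ it handles the event that some draw is stray, whose probability is at most $k^{-4}$.

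If no draw is stray, all $\xi_j$ lie in $[0,2k^{-1/2}]$. Then $c_q^\star\le4/k\le1/(2L)$ for large $k_0$. Also $\gamma_q\gtrsim k^{\theta-1/2}d$, where $d$ is the gap between the two largest $\xi_j$. With at most one high draw, $d\ge3t/8$. With $J\ge2$ high draws, $d$ is the top spacing of $J$ uniform variables, so $\Pr(d\le z)\le8Jz/t$. Since the expected number of high draws is $u\eta k$, (13) follows. With (11) it yields
$$|\Psi|(g_q\le y)\lesssim\min\{1,y/t_\theta\}\le(y/t_\theta)^\alpha. \tag{14}$$

**The law of the generations.** Consider counts that are independent $\mathrm{Poi}(m\xi_j^2)$ given $\xi$. Given only $u$, the counts of classes $1,\dots,k$ are independent with law $P_0+u(P_1-P_0)$. By Lemma A.4(b), $\|P_1-P_0\|\le e^{-D}$. The other counts are independent of these, and their law does not involve $u$.

Expand the product law and integrate against $\psi$. Every term with at most $G$ factors $P_1-P_0$ vanishes. The remainder has norm at most
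$$\|\psi\|\sum_{i>G}(ke^{-D})^i\le2\|\psi\|e^{-D(G+1)/2}\le2\|\psi\|e^{-A\Lambda}.$$
The total count is below $n$ with probability at most $e^{-m/8}=e^{-An}$. Otherwise, drawing $n$ of the counted items in random order gives a sample from $\pi^{\otimes n}$. Thus, for an absolute constant $C_1$,
$$\Theta:=\int\pi^{\otimes n}\,\Psi(d\pi)\qquad\text{satisfies}\qquad\|\Theta\|\le C_1e^{-A\Lambda}.$$
If $\Lambda=\log N$, then $\|\Theta\|\le1/N$ for large $A$.

**Exact cancellation when $\Lambda=n$.** In this case we remove $\Theta$ by polarization, in the spirit of signed de Finetti representations [17]. The symmetrization of $\delta_{z_1}\otimes\dots\otimes\delta_{z_n}$ equals
$$\frac1{n!}\sum_{B\subseteq[n]}(-1)^{n-|B|}\Big(4Ln\,\delta_0+\sum_{i\in B}\delta_{z_i}\Big)^{\otimes n}.$$
Since $\Theta$ is symmetric, normalizing the measures in parentheses gives $\Theta=\int\pi^{\otimes n}\,\Psi'(d\pi)$, where for large $A$
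$$\|\Psi'\|\le\big(2e(4L+1)\big)^n\|\Theta\|\le\tfrac18 .$$
On the support of $\Psi'$, class $0$ has probability at least $4L/(4L+1)$, so $g_q\ge1/(2L)$. Replace $\Psi$ by $\Psi-\Psi'$. Now $\Theta=0$, the total mass is still zero, and (14) still holds. The bound (12) holds with $\frac18$ in place of $\frac14$.

**The populations.** Consider the bins whose upper endpoint exceeds $1/K$. For each of them, fix a question that has no correct class, has $\min\{K,2L\}$ classes, has a unique mode, and has $c_q^\star$ in the interior of that bin. Only finitely many such choices are needed for a given $L$. So these questions satisfy $g_q,c_q^\star\ge c_L$ for some $c_L\in(0,1]$. Let $\mathcal Q_0$ be uniform on them.

Write a superscript $(1)$ for the labeling in which only class $0$ is correct, and $(0)$ for the labeling in which no class is correct. With $\delta=c\,t_\theta^\alpha$ and $c$ small, define
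$$\mathcal Q_\pm=\delta\,(\Psi^\pm)^{(1)}+\delta\,(\Psi^\mp)^{(0)}+(1-\delta\|\Psi\|)\,\mathcal Q_0 .$$
By (14), both populations satisfy (1) with $M_0=1+1/c_L$.

Almost every question has a unique mode, so $c_q^\star>1/K$, and its bin contains a question of $\mathcal Q_0$. For small $c$, that question makes the bin's entry of $\mathbb E\Phi(c_q^\star,a_q^\star)$ negative. Hence $\mathrm{ECE}^\star=\mathbb Ec_q^\star-\mathbb Ea_q^\star$ under both populations. They have the same law of $\pi$, so by (12) their values of $\mathrm{ECE}^\star$ differ by at least $\delta/8$.

The laws of the data from one question are at total variation distance at most $\delta\|\Theta\|\le\delta/N$. For $N$ questions the distance is at most $\delta\le\frac12$. Le Cam's two-point inequality gives $\mathcal R\ge\delta/32$. $\square$

### A.6 Proof of Theorem 5.4

The upper bounds are Theorems 5.2 and 5.3. For the lower bound $N^{-1/2}$, use questions with a single class. Then $\mathrm{ECE}^\star$ is the probability that this class is wrong, which is a Bernoulli mean observed $N$ times.

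**Part (a).** Take $(k,\eta)=(1,\frac12)$ in Lemma A.5. Then $D_0\asymp\Lambda$, so for every $\theta$
$$\mathcal R\gtrsim(n\Lambda)^{-\alpha/2}. \tag{15}$$
This is the two-answer rate of [2, 3]. It proves (a), and it proves (3) when $\theta\le\frac14$ or $k_\star$ is bounded.

**Part (b).** If $\bar K$ is bounded in terms of $\epsilon$ and $L$, then so is $\Lambda$, and (15) suffices. Otherwise take $k=\lfloor\bar K^{1-\epsilon}\rfloor$ and $\eta=\bar K^{-\epsilon}$. For large $\bar K$, we have $2k\le K$, $\eta\le\frac12$ and $\eta k\ge\max\{k_0,\Lambda^2/2\}$. The quantities $D_0$, $\log(2k)$ and $\log(1/\eta)$ all have order $\log\bar K$. So (10) gives $\mathcal R\gtrsim(\log(2\bar K)/n)^{\alpha/2}$.

**The general bound.** It remains to prove (3) for $\theta>\frac14$ and large $k_\star$. If $\theta=\frac12$ and $\Lambda\le\bar K^{1/4}$, part (b) suffices, because $r_\star\le\sqrt{\omega/n}$.

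Otherwise $\omega\lesssim\log(2\Lambda)$. Take $k=\lfloor k_\star/2\rfloor$ and $\eta=\frac12$. Then $2k\le K$ and $k^{3/2}\le n\Lambda\le n^2$. Moreover $\sqrt k\lesssim\Lambda\log(2k)$. This is immediate if $k\le\Lambda^2$, and otherwise it follows from $\sqrt k\le\omega\Lambda$. Hence
$$D_0\lesssim\frac{\Lambda\log^2(2k)}{\sqrt k},$$
and (10) gives
$$\mathcal R\gtrsim\Big(\frac{k^{\theta-1/4}}{\sqrt{n\Lambda}\,\log^2(2k)}\Big)^\alpha\asymp\Big(\frac{r_\star}{\log^2(2k_\star)}\Big)^\alpha.\qquad\square$$
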